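# ON THE EXACT MINIMAX RISK IN ESTIMATING THE SQUARED L₂-NORM OF A ROUGH FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared $L_2$-norm of a bounded intensity function of a Poisson random field on the $p$-dimensional cube is estimated over Sobolev and Hölder balls of known radius and smoothness $s<\min(1,p/4)$. It is proved that the normalized minimax risk converges. The limit is identified as the value of a Gaussian problem, the estimation of a covariance function at zero; no closed formula for it is obtained. For the mean square error, quadratic estimators are shown not to be asymptotically minimax, although the best of them lose at most 25 per cent. The same limit is found for a function disturbed by a Wiener random field. On Hölder balls it is also found for a probability density, and a sharp local bound is given for intensities.

*2020 Mathematics Subject Classification*: 62G05, 62G20, 62M09, 62C20.

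*Key words and phrases*: Poisson random field, Wiener random field, quadratic functional, kernel estimator, exact minimax constant, limit experiment.

**Introduction.** Różański (1995) constructed a strongly consistent kernel estimator of $Q(f)=\int f^2$ from $n$ copies of a Poisson random field, or of a function disturbed by a Wiener random field. It was needed for sequential confidence bounds. It is natural to ask how accurately $Q$ can be estimated, and whether kernel statistics of this kind achieve that accuracy.

For smoothness $s>p/4$ there are efficient estimators converging at the rate $n^{-1/2}$ (Bickel and Ritov (1988), Laurent (1996)). For $s<p/4$ the optimal rate is $n^{-4s/(4s+p)}$ (see also Fan (1991), Birgé and Massart (1995)), and the usual information bound says nothing about it. Donoho and Nussbaum (1990) found the asymptotically best *quadratic* estimator of an integrated squared derivative on a Sobolev ellipsoid, and showed that its rate is optimal. Exact constants are also known for signal detection on ellipsoids (Ermakov (1990), Ingster and Suslina (2003)) and for adaptive estimation, where a logarithm is lost (Klemelä (2006)). Cai and Low (2005) showed that quadratic estimators can lose in rate on classes that are not quadratically convex. To our knowledge, the exact minimax risk among all estimators has not been determined for Sobolev or Hölder balls with $s<p/4$. For Hölder balls we do not know of such a result even among quadratic estimators.

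In the present paper both risks are determined on the whole scale of balls from Sobolev to Hölder, for $s<\min(1,p/4)$. In dimensions $p\le4$ this is the entire range $s<p/4$. We show that the problem reduces asymptotically to estimating the variance of a stationary field from a noisy observation of its covariance function. The main tool is a high-pass filter whose norm on the smoothness class is arbitrarily close to one. It replaces the Fourier basis, which does not describe Hölder balls exactly.

Several ideas are borrowed. The passage from a quadratic to a linear functional is due, for ellipsoids, to Donoho and Nussbaum. Gaussian approximation of likelihood ratios for priors with random signs goes back to Ermakov and Ingster. Nonlinear improvement of linear minimax estimators originates with Sacks and Strawderman (1982). Bandwidths that are powers of the density were used in testing by Balakrishnan and Wasserman (2019).

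## 1. Estimation of a covariance function at zero

Throughout, $p\ge1$, $2\le q\le\infty$ and $0<s<\min(1,p/4)$ are fixed, and $I=[0,1]^p$. Constants $C$ depend neither on $n$ nor on the unknown function. A *kernel* is a bounded, compactly supported function on $\mathbb R^p$ that is even in each coordinate.

DEFINITION 1.1. For a measurable, strictly stationary, square integrable random field $U$ on $\mathbb R^p$ put
$$\gamma_U(h)=EU(0)U(h),\qquad \omega_U(h)=\|U(h)-U(0)\|_{L_q(P)},\qquad [U]=\Big(\int\frac{\omega_U(h)^q}{|h|^{p+sq}}\,dh\Big)^{1/q}.$$
For $q=\infty$ put $[U]=\sup_h|h|^{-s}\omega_U(h)$, and use a version with continuous paths. Let $\Gamma$ be the set of all compactly supported functions $\gamma_U$, where $U$ is bounded by a nonrandom constant and $[U]\le1$.

Mixing fields shows that $\Gamma$ is convex. Since $t^sU(\cdot/t)$ has the same seminorm as $U$, the set $\Gamma$ is invariant under $\gamma\mapsto t^{2s}\gamma(\cdot/t)$.

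DEFINITION 1.2. A *loss* is either $w(x)=|x|^a$ with $a\ge1$, or a bounded, continuous, even, nonnegative function that is nondecreasing on $[0,\infty)$. Suppose that we observe
$$Y(dh)=\gamma(h)\,dh+\sqrt2\,W(dh),\qquad h\in\mathbb R^p,$$
where $W$ is a Wiener measure. Put
$$R(w)=\sup_{\Gamma_0}\ \inf_T\ \max_{\gamma\in\Gamma_0}E_\gamma w(T-\gamma(0)),\qquad A=\sup_{\gamma_0,\gamma_1\in\Gamma}\frac{(\gamma_1(0)-\gamma_0(0))^2}{4+\|\gamma_1-\gamma_0\|_2^2/2},$$
where $\Gamma_0$ runs over the finite subsets of $\Gamma$. We write $R$ for $R(x^2)$.

Estimators may be randomized. By the minimax theorem, $R(w)$ is the supremum of the Bayes risks of finitely supported priors $\pi$. In particular,
$$R=\sup_\pi E\operatorname{Var}(\gamma(0)\mid Y).$$

Fix a smooth radial probability density $\psi_1$, supported in the unit ball, with nonnegative Fourier transform. Let $\psi_t=t^{-p}\psi_1(\cdot/t)$. For an integer $J\ge1$ define the filter
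$$HU=U-\psi*U,\qquad \psi=\frac1J\sum_{j=1}^J\psi_{J2^j}.$$

Next, let $\phi:\mathbb R^p\to[0,1]$ be a Lipschitz function that vanishes outside the interior of $I$ and is invariant under each map $x_i\mapsto1-x_i$. Take independent random signs $\epsilon_j$ and an independent $\zeta$, uniform on $I$. For $m>0$ put
$$\Phi(x)=\sum_{j\in\mathbb Z^p}\epsilon_j\,\phi(x/m-\zeta-j).$$
This field is stationary. Its covariance $\tau(h)=\int\phi(x)\phi(x+h/m)\,dx$ vanishes outside $[-m,m]^p$.

LEMMA 1.1. *With constants independent of $U$, $J$ and $m$, the following hold.*

(a) *$\omega_U(h)\le C|h|^s[U]$. Hence $0\le\gamma_U(0)-\gamma_U(h)\le C|h|^{2s}[U]^2$ and*
$$|\gamma_U(h)-\gamma_U(h')|\le C\gamma_U(0)^{1/2}|h-h'|^s[U].$$

(b) *$[HU]\le(1+CJ^{-1/2})[U]$ and $\|HU(0)\|_{L_q(P)}\le C(J2^J)^s[U]$.*

(c) *If $\Phi$ is independent of $U$, then $\gamma_{\Phi U}=\tau\gamma_U$ and $[\Phi U]\le[U]+C_\phi m^{-s}\|U(0)\|_{L_q(P)}$.*

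Proof. (a) Average the inequality $\omega_U(h)\le\omega_U(y)+\omega_U(h-y)$ over $|y|\le|h|$ and apply Hölder's inequality. The consequences follow because $q\ge2$.

(b) By (a), $\|(U-\psi_t*U)(0)\|_{L_q(P)}\le Ct^s[U]$, which gives the second claim. For $|h|\le t$, the increment
$$\psi_t*U(h)-\psi_t*U(0)=\int(\psi_t(h-y)-\psi_t(-y))(U(y)-U(0))\,dy$$
has norm at most $C|h|t^{s-1}[U]$. Using this bound for $|h|\le t$ and the previous one for $|h|>t$, we get
$$\omega_{U-\psi_t*U}(h)\le\omega_U(h)+C[U]\,|h|^s\chi(|h|/t),\qquad \chi(x)=\min(x^{1-s},x^{-s}).$$
The function $\sum_{j\le J}\chi(|h|/(J2^j))$ is bounded by $C$, and its integral with respect to $dh/|h|^p$ is at most $CJ$. Its norm in $L_q(dh/|h|^p)$ is therefore at most $CJ^{1/q}\le CJ^{1/2}$. Averaging over $j$ proves the first claim.

(c) The covariance formula follows from independence. We have $|\Phi|\le1$ and $|\Phi(h)-\Phi(0)|\le\min(2,C_\phi|h|/m)$. The last function, divided by $|h|^s$, has norm $C_\phi m^{-s}$ in $L_q(dh/|h|^p)$. Now apply the product rule for increments. ∎

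We use two known facts. Let a Gaussian vector have covariance $2\,\mathrm{Id}$ and mean $\theta$ in a compact convex set, and let $t$ be a linear functional.

- The least maximal mean square error of an affine estimator of $t(\theta)$ is attained, and equals $\sup(t(\theta_1)-t(\theta_0))^2/(4+|\theta_1-\theta_0|^2/2)$ (Donoho (1994)).
- If the set is a segment, the minimax risk among all estimators is at least $0.8$ times this value (Donoho, Liu and MacGibbon (1990)).

Applying the first fact to the convex hull of a finite $\Gamma_0\subset\Gamma$, we obtain $a_0\in\mathbb R$ and $K\in\operatorname{span}\Gamma_0$ with
$$\max_{\gamma\in\Gamma_0}E_\gamma\Big(a_0+\int K\,dY-\gamma(0)\Big)^2\le A.\tag{1.1}$$

THEOREM 1.1. *$R(w)$ is finite for every loss, and $0<0.8A\le R<A<\infty$.*

Proof. By Lemma 1.1(a), the estimator $\int\psi_t\,dY$ has bias at most $Ct^{2s}$ on $\Gamma$. Hence $R(w)<\infty$. It also follows that $|\gamma_1(0)-\gamma_0(0)|\le C+C\|\gamma_1-\gamma_0\|_2$ on $\Gamma$, so $A<\infty$.

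A small multiple of $\tau$ belongs to $\Gamma$, so $A>0$. The second fact above, applied to segments in $\Gamma$, gives $R\ge0.8A$.

To prove $R<A$, choose by dilation $\gamma^*\in\Gamma$ with $\gamma^*(0)\ge4\sqrt A$. It suffices to consider sets $\Gamma_0$ containing $0$ and $\gamma^*$. Let $T=a_0+\int K\,dY$ satisfy (1.1). Its bias is at most $\sqrt A$ in absolute value, and $2\|K\|_2^2\le A$. Comparing the biases at $0$ and $\gamma^*$ gives $\langle K,\gamma^*\rangle\ge2\sqrt A$, so that
$$\|K\|_2\ge k_0:=2\sqrt A/\|\gamma^*\|_2.$$

Fix $t$ with $\|\psi_t\|_2\le k_0/2$, and put $S=T-\int\psi_t\,dY$. The mean of $S$ is a difference of two biases. Thus $S$ is Gaussian, with mean and variance bounded independently of $\Gamma_0$ and $\gamma\in\Gamma_0$. Moreover,
$$\operatorname{Cov}(T,S)=2\langle K,K-\psi_t\rangle\ge k_0^2.$$
With $y=(1+\sqrt A)/k_0^2$ we obtain
$$E(T-\gamma(0))e^{yS}=\big(ET-\gamma(0)+y\operatorname{Cov}(T,S)\big)Ee^{yS}\ge Ee^{yS}\ge c_1,\qquad Ee^{2yS}\le c_2,$$
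where $c_1,c_2>0$ do not depend on $\Gamma_0$. The estimator $T-(c_1/c_2)e^{yS}$ has risk at most $A-c_1^2/c_2$ on $\Gamma_0$. ∎

Remark 1.1. For $q=2$ the constant $A$ is elementary, and is of the type found by Donoho and Nussbaum. Let $\beta=2s/p$, let $v_p$ be the volume of the unit ball, and let $c_s=\int|e^{2\pi ih_1}-1|^2|h|^{-p-2s}dh$. Then
$$A=\frac{1+2\beta}{4c_s^2t^{4s}},\qquad\text{where}\quad t^{p+4s}=\frac{(1+\beta)(1+2\beta)}{8\beta v_pc_s^2}.$$

Indeed, every $\gamma\in\Gamma$ has a spectral density $g\ge0$ with $c_s\int|\xi|^{2s}g\le1$. For $k(\xi)=(1-|\xi/t|^{2s})_+$ we have
$$\int(g_1-g_0)\le\|k\|_2\|g_1-g_0\|_2+(c_st^{2s})^{-1}.$$
The Cauchy–Schwarz inequality gives $A\le2\|k\|_2^2+(2c_st^{2s})^{-2}$, which is the stated value. Equality holds for $g_0=0$ and $g_1=8c_st^{2s}k$.

The density $g_1$ is the spectrum of the bounded field $(2\int g_1)^{1/2}\cos(2\pi\xi\cdot x+\vartheta)$, where $\xi$ has density proportional to $g_1$ and $\vartheta$ is a uniform phase. By Lemma 1.1(c), its covariance can be approximated by elements of $\Gamma$, both in $L_2$ and at zero.

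## 2. The minimax risk for the intensity function of a Poisson random field

DEFINITION 2.1. Extend a function $f$ on $I$ to $\bar f$ on $\mathbb R^p$, either periodically or by reflection in the faces of $I$. Either convention may be fixed. Put $[f]=[\bar f(\zeta+\cdot)]$, where $\zeta$ is uniform on $[0,2]^p$.

For $q=2$ and periodic extension, $[f]^2=c_s\sum_{j\in\mathbb Z^p}|j|^{2s}|\hat f_j|^2$, so we obtain a Sobolev ellipsoid. For $q=\infty$ and reflection, $[f]$ is the usual Hölder constant of $f$ on $I$.

We observe independent Poisson random fields $N_1,\dots,N_n$ on $I$ with intensity $\lambda$. Their sum $N$ is sufficient. Put $M(dz)=N(dz)-n\lambda(z)\,dz$. For $a(z,u)=a(u,z)$, summation over ordered pairs of distinct points of $N$ gives
$$\frac1{n^2}\sum_{z\ne u}a(z,u)=\langle a,\lambda\otimes\lambda\rangle+\frac2n\int\Big(\int a(z,u)\lambda(u)\,du\Big)M(dz)+\frac1{n^2}I_2(a).\tag{2.1}$$
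Here $I_2$ is the double Wiener–Itô integral with respect to $M$. It is uncorrelated with single integrals, and its variance is $2n^2\langle a^2,\lambda\otimes\lambda\rangle$.

DEFINITION 2.2. An estimator is *quadratic* if it has the form
$$a_0+\frac1n\int a_1\,dN+\frac1{n^2}\sum_{z\ne u}a_2(z,u),$$
with nonrandom square integrable coefficients, which may depend on $n$.

The conditional expectation of Różański's estimator given $N$ is quadratic. Lower bounds for the mean square error of quadratic estimators therefore apply to his estimator, whatever its kernel and bandwidths.

For $L,\sigma>0$ put
$$r_n(\sigma)=L^{2p/(4s+p)}(\sigma/n)^{4s/(4s+p)}.$$

THEOREM 2.1. *Let $0<\sigma\le B<\infty$ and $\mathcal F=\{\lambda:\ 0\le\lambda\le B,\ \|\lambda\|_2\le\sigma,\ [\lambda]\le L\}$.*

(i) *For every loss $w$,*
$$\lim_{n\to\infty}\ \inf_{\hat Q}\ \sup_{\lambda\in\mathcal F}E_\lambda w\Big(\frac{\hat Q-Q(\lambda)}{r_n(\sigma)}\Big)=R(w).$$

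(ii) *If $w(x)=x^2$ and the infimum is restricted to quadratic estimators, the limit equals $A$. Thus the ratio of the quadratic to the unrestricted minimax risk tends to $A/R\in(1,1.25]$.*

Write $r=r_n(\sigma)$ and define the bandwidth $b$ by $r=L^2b^{2s}$. Then
$$nrb^{p/2}=\sigma,\qquad nr^2\to\infty,\qquad nb^p=\sigma^2/(nr^2)\to0.\tag{2.2}$$

For a kernel $K$, let $K_b=b^{-p}K(\cdot/b)$, and define $a_K$ by $\int_Ia_K(z,u)g(u)\,du=K_b*\bar g(z)$. The function $a_K$ is symmetric and bounded by $Cb^{-p}$. For each $z$ it vanishes outside a set of measure $Cb^p$. It equals $K_b(z-u)$ unless $z$ is within $Cb$ of the boundary. Put
$$\delta(K)=\frac1{n^2}\sum_{z\ne u}a_K(z,u).$$

Let $\rho_\lambda$ be the covariance of the stationary field $V(x)=r^{-1/2}\bar\lambda(\zeta+b\Theta x)$, where $\zeta$ is as in Definition 2.1 and $\Theta$ is a diagonal matrix of independent random signs. Then $\rho_\lambda$ is even in each coordinate, and
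$$[V]\le1,\qquad Q(\lambda)=r\rho_\lambda(0),\qquad E_\lambda\delta(K)=r\langle K,\rho_\lambda\rangle.\tag{2.3}$$

LEMMA 2.1. *Let $\lambda_n\in\mathcal F$ and $Q(\lambda_n)\to\kappa\sigma^2$. Then the variables $Z(K)=\delta(K)/r-\langle K,\rho_{\lambda_n}\rangle$ converge to $\sqrt{2\kappa}\int K\,dW$, in distribution and with all moments, jointly for any finite set of kernels.*

Proof. By linearity it suffices to take one kernel. Divide (2.1) by $r$. For $k\ge2$, the $k$th cumulant of the single integral is $O(n(nr)^{-k})$, which tends to zero by (2.2).

The remaining random term is $I_2(g)$, where $g=a_K/(n^2r)$ and $|g|\le Cr$. Its variance is
$$\frac2{n^2r^2b^p}\big(r\langle K^2,\rho_{\lambda_n}\rangle+O(b)\big).$$
By (2.2) and Lemma 1.1(a), this tends to $2\kappa\|K\|_2^2$.

By the diagram formula (Peccati and Taqqu (2011), Chapter 7), the $k$th cumulant of $I_2(g)$ is a fixed finite combination of integrals
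$$\int\prod_{\text{edges }\{x,y\}}g(z_x,z_y)\prod_xn\lambda_n(z_x)\,dz_x$$
over connected multigraphs without loops, with $k$ edges and $l$ vertices, $2\le l\le k$. Integration along a spanning tree bounds each of them by
$$Cr^kn(nb^p)^{l-1}\le Cr^kn^2b^p\le Cr^{k-2}.$$
All cumulants of order $k\ge3$ therefore tend to zero. ∎

Proof of Theorem 2.1. *Upper bound in* (i). Fix $\eta\in(0,1/2)$ and make three choices in turn.

1. Choose $J$ so large that $[HV]\le1+\eta$ whenever $[V]\le1$, and that the kernel $K_0=2\psi-\psi*\psi$ satisfies $\|K_0\|_2\le\eta$. This is possible because $\|K_0\|_2\le CJ^{-p/2}$. Let $D=C(J2^J)^s$ be the bound in Lemma 1.1(b).
2. Choose $\phi$ with $\int\phi^4\ge1-\eta$.
3. Choose $m$ with $C_\phi m^{-s}D\le\eta$.

By Lemma 1.1, the bounded field $(1+2\eta)^{-1}\Phi\cdot HV$ has seminorm at most one. Hence its covariance
$$\gamma_\lambda=(1+2\eta)^{-2}\,\tau\cdot(\rho_\lambda-K_0*\rho_\lambda)$$
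belongs to $\Gamma$. With $\theta=(1+2\eta)^{-2}\tau(0)$, which tends to one as $\eta\to0$, we have
$$Q(\lambda)/r=\gamma_\lambda(0)/\theta+\langle K_0,\rho_\lambda\rangle.\tag{2.4}$$

Let $\mathcal K$ be the uniform closure of the set of those $\gamma\in\Gamma$ that are even in each coordinate, vanish outside $[-m,m]^p$ and satisfy $\gamma(0)\le D^2$. It contains every $\gamma_\lambda$ and does not depend on $n$. It is compact by Lemma 1.1(a) and the Arzelà–Ascoli theorem.

Close elements of $\mathcal K$ give laws of $Y$ that are close in total variation. Thus there is a finite net $\Gamma_0\subset\Gamma\cap\mathcal K$ such that, for any estimator with values in $[0,D^2]$, the maximal risks on $\Gamma_0$ and on $\mathcal K$ differ by at most $\eta$. Let $e_1,\dots,e_d$ be an orthonormal basis of $\operatorname{span}\Gamma_0$. By sufficiency and the definition of $R(w)$, some estimator $T$ with values in $[0,D^2]$, depending only on $(\int e_i\,dY)_{i\le d}$, has risk at most $R(w)+2\eta$ on $\mathcal K$.

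We now imitate this vector from the data. The kernels
$$K_i=(1+2\eta)^{-2}\big(\tau e_i-K_0*(\tau e_i)\big)$$
satisfy $\langle K_i,\rho_\lambda\rangle=\langle e_i,\gamma_\lambda\rangle$. Since $|\tau|\le1$ and $1-\hat K_0=(1-\hat\psi)^2\in[0,1]$, their Gram matrix $G$ satisfies $G\le(1+2\eta)^{-4}\,\mathrm{Id}$.

Let $\hat\kappa$ be $\delta(\psi_1)/\sigma^2$, truncated to $[0,1]$. By Lemmas 1.1(a) and 2.1, it estimates $Q(\lambda)/\sigma^2$ consistently, uniformly on $\mathcal F$. Take an independent standard Gaussian vector $\xi$ and define
$$\hat Y=\big(\delta(K_i)/r\big)_{i\le d}+\big(2(\mathrm{Id}-\hat\kappa G)\big)^{1/2}\xi,\qquad \hat Q=\delta(K_0)+r\,T(\hat Y)/\theta.$$
By (2.4),
$$(\hat Q-Q(\lambda))/r=\big(T(\hat Y)-\gamma_\lambda(0)\big)/\theta+Z(K_0).\tag{2.5}$$

Take any sequence $\lambda_n\in\mathcal F$. Pass to a subsequence on which $\gamma_{\lambda_n}\to\gamma\in\mathcal K$ and $Q(\lambda_n)\to\kappa\sigma^2$. By Lemma 2.1, the law of $\hat Y$ tends to the Gaussian law with mean $(\langle e_i,\gamma\rangle)_i$ and covariance $2\,\mathrm{Id}$. The added noise has a uniformly nonsingular covariance, so the convergence holds in total variation. Hence
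$$\limsup Ew\big(T(\hat Y)-\gamma_{\lambda_n}(0)\big)\le R(w)+2\eta.$$

The term $Z(K_0)$ converges with all moments to a centred Gaussian variable of variance at most $2\eta^2$. Now let $\eta\to0$ in (2.5). For power losses use Minkowski's inequality. For bounded losses use the fact that $\sup_x|w(cx+y)-w(x)|\to0$ as $c\to1$ and $y\to0$. This proves the upper bound.

*Lower bound in* (i). Take finitely many $\gamma_i\in\Gamma$ with prior weights $\pi_i$, and corresponding fields with $|U_i|\le D$. After multiplication by a random sign, $U_i$ and $-U_i$ have the same law. We may replace $w$ by $\min(w,w(D^2))$, since this does not change the Bayes risk in Definition 1.2. So $w$ is bounded and uniformly continuous.

Fix $\eta$ and $\phi$ as above, and a large $m$. Place in $I$ a grid of $n_*=\lfloor1/(bm)\rfloor^p$ cubes of side $bm$, called *cells*, with corners $z_j$. Given $i$, take independent copies $U_{i,j}$ of $U_i$ and put
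$$F(z_j+bx)=(1-\eta)\sqrt r\,\phi(x/m)\,U_{i,j}(x),\qquad x\in[0,m]^p,$$
with $F=0$ outside the cells. Let $\lambda=\lambda_0+F$, where $\lambda_0=\sigma-D\sqrt r$. Then $0\le\lambda\le\sigma$ for large $n$.

First we check the smoothness constraint. Consider an increment of $\bar F/((1-\eta)\sqrt r)$ over a vector $h$. Within one cell, or one of its images, it is at most the increment of $U_{i,j}$ plus $D\min(2,C_\phi|h|/(bm))$. In all other cases the second term alone is a bound, because $\phi$ vanishes on the boundary. For $q<\infty$ it follows that
$$\frac{[F]}L\le(1-\eta)\Big\{\Big((bm)^p\sum_jS_j\Big)^{1/q}+C_\phi Dm^{-s}\Big\},\qquad S_j=m^{-p}\iint_{[0,m]^{2p}}\frac{|U_{i,j}(x)-U_{i,j}(y)|^q}{|x-y|^{p+sq}}\,dx\,dy.$$
The $S_j$ are independent and identically distributed, with mean at most one. So the event $\mathcal E=\{(bm)^p\sum_jS_j\le(1+\eta^2)^q\}$ has probability tending to one. If $C_\phi Dm^{-s}\le\eta$, then on $\mathcal E$
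$$[F]\le(1-\eta^3)L.\tag{2.6}$$
For $q=\infty$ the same increment bound gives (2.6) surely, and we let $\mathcal E$ be the sure event.

Next, $E(\int F)^2=O(rb^p)=o(r^2)$. The law of large numbers gives, in probability,
$$\frac{Q(\lambda)-Q(\lambda_0)}r\to t_i:=(1-\eta)^2\gamma_i(0)\int\phi^2.\tag{2.7}$$

Let $E_0$ denote expectation under $\lambda_0$. The likelihood ratio of the $i$th mixture is $\Lambda_i=\prod_j\Lambda_{i,j}$, and the factors for different cells are independent. For fixed perturbations $F_1,\dots,F_4$ of one cell, with likelihood ratios $\Lambda(F_k)$, and for $S\subset\{1,2,3,4\}$, the Poisson exponential formula gives
$$E_0\prod_{k\in S}\Lambda(F_k)=\exp\sum_{e\subset S,\ |e|\ge2}a_e,\qquad a_e=n\int\lambda_0^{1-|e|}\prod_{k\in e}F_k.\tag{2.8}$$
By (2.2), $|a_e|\le Cb^{p/2}r^{|e|/2-1}$.

Draw the $F_k$ independently from any of our priors. Sign symmetry gives $Ea_e=0$, and $Ea_ea_{e'}=0$ for $e\ne e'$. The average of (2.8) is therefore
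$$1+\tfrac12\sum_{e\subset S,\ |e|\ge2}Ea_e^2+O(b^{3p/2}).$$
Taking $|S|=2$, we obtain
$$n_*E_0(\Lambda_{i,j}-1)(\Lambda_{i',j}-1)\to\Sigma_{ii'}:=\frac{(1-\eta)^4}2\int\gamma_i(h)\gamma_{i'}(h)\Big(\int\phi^2(x)\phi^2(x+h/m)\,dx\Big)dh.$$
In the alternating sum over all $S$, only $e=\{1,2,3,4\}$ survives. Hence
$$n_*E_0(\Lambda_{i,j}-1)^4=O(r^2+b^{p/2})\to0.$$

These bounds give $\max_j|\Lambda_{i,j}-1|\to0$ and $\sum_j(\Lambda_{i,j}-1)^2\to\Sigma_{ii}$ in probability. By Lyapunov's theorem and the expansion of the logarithm, $(\log\Lambda_i)_i$ tends in distribution to a Gaussian vector with means $-\Sigma_{ii}/2$ and covariance $\Sigma$.

By (2.6) and (2.7), the maximal risk of any estimator is at least
$$E_0\min_{0\le x\le D^2}\sum_i\pi_i\Lambda_i\,w(x-t_i)-o(1).$$
The integrand is a continuous nonnegative function of $(\Lambda_i,t_i)_i$. Its expectation is thus lower semicontinuous under convergence in distribution.

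Let $n\to\infty$, then $m\to\infty$, and then $\eta\to0$. We have $t_i\to\gamma_i(0)$ and $\Sigma_{ii'}\to\langle\gamma_i,\gamma_{i'}\rangle/2$. The limiting likelihood ratios are exactly those of Definition 1.2. So the lower limit of the minimax risk is at least the Bayes risk of $\pi$ in that problem. Taking the supremum over $\pi$ proves (i).

*Upper bound in* (ii). Use the affine estimator (1.1) for the net $\Gamma_0$, and write its weight as $\sum x_ie_i$. Since $2|x|^2\le A$, its risk on $\mathcal K$ is at most $A+\eta$ when the net is fine enough. Put
$$\hat Q=ra_0/\theta+\delta\Big(K_0+\theta^{-1}\sum_ix_iK_i\Big).$$
This estimator is quadratic. Since $\|\sum x_iK_i\|_2\le|x|$, identity (2.4) and Lemma 2.1 bound the upper limit of its normalized risk by $(\sqrt{A+\eta}/\theta+\sqrt2\eta)^2$. Let $\eta\to0$.

*Lower bound in* (ii). Use the above priors for two elements $\gamma_0,\gamma_1$, conditioned on $\mathcal E$. Denote the prior expectations by $E^0$ and $E^1$.

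The event $\mathcal E$ is invariant under a change of sign in any cell. Hence $E^iF=0$, and $E^iF(z)F(u)=0$ for points in different cells. Within a cell, conditioning changes $E^iF(z)F(u)$ by $o(r)$, uniformly. With $\Delta^2=\Sigma_{00}+\Sigma_{11}-2\Sigma_{01}$, we get
$$\|E^1(F\otimes F)-E^0(F\otimes F)\|_2^2=r^2b^p(2\Delta^2+o(1)),\qquad E^iQ(\lambda)=Q(\lambda_0)+r(t_i+o(1)).$$

For a quadratic estimator, take $a_2$ symmetric and put $x=\sqrt2\,\sigma\|a_2\|_2/(nr)$. By (2.1), its variance is at least $(1-o(1))r^2x^2$ at every intensity in the support of the priors. Its two prior means differ by at most $rx(\Delta+o(1))$. The lower limit of its normalized maximal risk is therefore at least
$$\min_{x\ge0}\Big\{x^2+\tfrac14(|t_1-t_0|-x\Delta)_+^2\Big\}=\frac{(t_1-t_0)^2}{4+\Delta^2}.$$
Let $m\to\infty$ and $\eta\to0$, and take the supremum over $\gamma_0,\gamma_1$. ∎

Remark 2.1. Define $P(\ell)$ as $R(w)$ with $w=\mathbf 1_{\{|x|>\ell\}}$. Squeezing this indicator between continuous losses shows that the minimax non-coverage probability of intervals $\hat Q\pm\ell r_n(\sigma)$ tends to $P(\ell)$, at every continuity point of the monotone function $P$. A prescribed half-width $d$ corresponds to the sample size $\sigma L^{p/(2s)}(\ell/d)^{1+p/(4s)}$.

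On Hölder balls one can do better for nonconstant intensities, by letting the bandwidth vary in space. The effective noise level then becomes
$$\|\lambda\|_\nu=\Big(\int_I\lambda^\nu\Big)^{1/\nu},\qquad\nu=\frac{4s}{2s+p}<1.$$

THEOREM 2.2. *Let $q=\infty$, let $w$ be a loss, and let $\mathcal H$ be the set of nonnegative functions on $I$ with $|\lambda(z)-\lambda(u)|\le L|z-u|^s$.*

(i) *There is one sequence of estimators such that, for every $\sigma>0$,*
$$\lim_{n\to\infty}\ \sup_{\lambda\in\mathcal H,\ \|\lambda\|_\nu\le\sigma}E_\lambda w\Big(\frac{\hat Q_n-Q(\lambda)}{r_n(\sigma)}\Big)=R(w).$$

(ii) *If $\lambda_0$ is positive and Lipschitz, with Hölder constant less than $L$, then for every $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat Q}\ \sup_{\lambda\in\mathcal H,\ \|\lambda-\lambda_0\|_\infty\le\epsilon}E_\lambda w\Big(\frac{\hat Q-Q(\lambda)}{r_n(\|\lambda_0\|_\nu)}\Big)\ge R(w).$$

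(iii) *Suppose instead that we observe $n$ independent points with a probability density $\lambda\in\mathcal H$. The minimax risk over all such densities, with the normalization $r_n(1)$, tends to $R(w)$.*

Proof. (i) The lower bound follows from Theorem 2.1, since $\|\lambda\|_\nu\le\|\lambda\|_2$. For the upper bound, note that the intensities in question are bounded by $\sigma+Lp^{s/2}$.

Divide $I$ into congruent cubes $I_l$ of volume $\mu$, on which functions in $\mathcal H$ oscillate by at most $\eta$. Estimate the mean of $\lambda$ on each $I_l$ from the counts in the first $\lceil\sqrt n\rceil$ fields. Add $2\eta$, round up to a multiple of $\eta$, and call the result $\lambda_l$. Outside an event of probability $O(e^{-c\sqrt n})$,
$$\lambda\le\lambda_l\le\lambda+5\eta\quad\text{on }I_l,\text{ for all }l.$$
We truncate the final estimator to $[0,n]$, so the exceptional event is negligible. For fixed $\sigma$ only finitely many vectors $(\lambda_l)$ remain. We condition on one of them and use the remaining $n(1-o(1))$ fields.

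Put
$$v=\Big(\sum_l\mu\lambda_l^\nu\Big)^{1/\nu},\qquad\beta_l=(\lambda_l/v)^{2/(2s+p)}.$$
Then $\sum_l\mu\beta_l^{2s}=1$ and $v^\nu\le\sigma^\nu+(5\eta)^\nu$. Define $r$ and $b$ with $v$ in place of $\sigma$. Let $\delta_l(K)$ be the kernel statistic on $I_l$, with bandwidth $\beta_lb$ and reflection in the faces of $I_l$. Let $\delta(K)=\sum_l\delta_l(K)$.

Reflection preserves the Hölder constant. The field $V_l$ formed from $\lambda|_{I_l}$, with bandwidth $\beta_lb$ and normalization $(\beta_l^{2s}r)^{-1/2}$, therefore has $[V_l]\le1$. Let $V$ be the mixture of the $V_l$ with weights $\mu\beta_l^{2s}$. Then all three relations in (2.3) hold.

The statistics $\delta_l$ are independent. The proof of Lemma 2.1, applied on each cube, gives the same conclusion, with $\kappa$ equal to the limit of
$$v^{-2}\sum_l\beta_l^{-p}\int_{I_l}\lambda^2\ \le\ \sum_l\mu\beta_l^{2s}=1.$$
This quantity is consistently estimated by $v^{-2}\sum_l\beta_l^{-p}\delta_l(\psi_1)$.

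These are the only properties of $\delta$ used for the upper bound in Theorem 2.1(i). That bound thus holds with the normalization $r_n(v)$. The construction does not involve $\sigma$. A diagonal choice $\eta=\eta_n\to0$ proves (i) for all rational $\sigma$, and approximation from above proves it for every $\sigma$.

(ii) Take a fine partition $(I_l)$, let $\lambda_l$ be the value of $\lambda_0$ at the centre of $I_l$, and define $v,\beta_l,r,b$ as before. Repeat the lower-bound construction around $\lambda_0$. In $I_l$ use cells of side $m\beta_lb$, and replace $\sqrt r$ by $\beta_l^s\sqrt r$. This scaling preserves the Hölder bound, so (2.6) holds for large $m$.

We check that $\lambda_0+F\in\mathcal H$ for large $n$. Positivity is clear. For $|h|$ below a fixed $h_0$, the increments of $\lambda_0$ are at most $\eta^3L|h|^s$, because $\lambda_0$ is Lipschitz. For $|h|>h_0$, use $\|F\|_\infty\to0$ and the fact that the Hölder constant of $\lambda_0$ is less than $L$.

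Relations (2.7) and (2.8) and the fourth moment bound are unchanged. The matrix $\Sigma$ is multiplied by $\sum_l\beta_l^{2s}\int_{I_l}(\lambda_l/\lambda_0)^2$. As the partition is refined, this factor tends to one and $v\to\|\lambda_0\|_\nu$. The same passage to the limit proves (ii).

(iii) Densities satisfy $\|\lambda\|_\nu\le1$, because $\nu<1$. From $n$ points we can generate $\lfloor n-n^{2/3}\rfloor$ Poisson fields, except on an event of probability $O(e^{-cn^{1/3}})$. The upper bound thus follows from (i).

For the lower bound, use the priors of Theorem 2.1 with $\sigma=1$, $\lambda_0=1$ and $\lceil n+n^{2/3}\rceil$ fields. Here $\int\lambda=1+o_P(n^{-1/2})$. With probability tending to one, the fields contain at least $n$ points and, by (2.6), the density $\lambda/\int\lambda$ belongs to $\mathcal H$. Also $Q(\lambda/\int\lambda)=Q(\lambda)+o_P(r)$. Given a density-model estimator, apply it to $n$ randomly chosen points. The Bayes lower bound proved above, for the truncated loss, now gives the assertion. ∎

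## 3. The minimax risk for a function disturbed by a Wiener random field

We now observe
$$X_j(dz)=f(z)\,dz+W_j(dz),\qquad z\in I,\quad j=1,\dots,n,$$
where the $W_j$ are independent Wiener measures. Let $X=\sum X_j$ and $M=\sum W_j$. Replace the sum over distinct points by the double Wiener–Itô integral $\iint a\,dX\,dX$, from which the diagonal is removed. This defines $\delta(K)$ and the quadratic estimators. Identity (2.1) holds with $f$ in place of $\lambda$, and now $\operatorname{Var}I_2(a)=2n^2\|a\|_2^2$.

THEOREM 3.1. *Let $0<\sigma<\infty$ and $\mathcal F=\{f:\ \|f\|_2\le\sigma,\ [f]\le L\}$. For every loss $w$,*
$$\lim_{n\to\infty}\ \inf_{\hat Q}\ \sup_{f\in\mathcal F}E_fw\Big(\frac{\hat Q-Q(f)}{r_n(1)}\Big)=R(w).$$
*For $w(x)=x^2$ and quadratic estimators, the limit equals $A$.*

Proof. We follow the proof of Theorem 2.1 with $r=r_n(1)$, so that $nrb^{p/2}=1$.

In Lemma 2.1, the normalized single integral is Gaussian with variance $O(\|f\|_2^2/(nr^2))$, which tends to zero. The variance of the normalized double integral tends to $2\|K\|_2^2$. Its cumulants involve only cycles, with the measure $n\,dz$, and obey the same bound. Thus the lemma holds with $\kappa=1$, and we take $\hat\kappa=1$.

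If $f$ is bounded, then $\gamma_f\in\mathcal K$ as before. Otherwise approximate $\bar f$ by $\psi_t*\bar f$ with $t\to0$, keeping $n$ fixed. These functions are bounded, their seminorms are at most $L$, and the corresponding covariances converge uniformly. Since $\mathcal K$ is closed, again $\gamma_f\in\mathcal K$. Both upper bounds follow.

For the lower bounds take $f=F$, with the zero function as the reference. The Cameron–Martin formula gives (2.8), with $a_{\{k,k'\}}=n\int F_kF_{k'}$ and $a_e=0$ for $|e|>2$. The limits $t_i$ and $\Sigma$ are unchanged. The remaining arguments apply with $\sigma$ replaced by one. ∎

Remark 3.1. For convex losses, the auxiliary noise in our estimators can be removed by taking a conditional expectation. In the setting of Theorems 2.1 and 3.1, the minimax constant is then approached by a nonlinear function of finitely many kernel statistics. For the mean square error, no linear combination of such statistics approaches it.

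Remark 3.2. The estimators use $s$, $q$ and $L$. The critical case $s=p/4$, the case $q<2$, and the range $1\le s<p/4$ in dimensions $p\ge5$ are not treated here.
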